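\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fse}{\mathfrak{se}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\artanh}{artanh}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
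\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[The $N$-link swimmer in a Stokes fluid]{The thin $N$-link swimmer in a Stokes fluid:\\ joint forces, controllability and optimality results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A chain of $N$ rigid cylinders of radius $\eps$, connected by immaterial joints with clearances proportional to $\eps$, is studied in an unbounded fluid governed by the Stokes equations. It is shown that, as $\eps\to0$, a link spinning about its axis produces at each adjacent bent joint a force of the same order $\eps^2$ as its torsional drag. This force, which is absent from Resistive Force Theory, is computed explicitly. The $2$-link swimmer, driven by one hinge and one axial rotor, is then proved to be controllable in position, orientation and shape, for all lengths and every admissible range of the hinge, provided that $\eps$ is small. The same holds for $N$ links if the allowed shapes include a family in which the last $N-1$ links are aligned. Finally, the least energy that the $2$-link swimmer needs to travel a given distance in a given time is found to leading order, with the exact constant. Its optimal efficiency is asymptotic to a positive multiple of $\eps^2\log(1/\eps)$.
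\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Chains of rigid rods have been a basic model of locomotion at low Reynolds number ever since Purcell \cite{Purcell} observed that a body with a single hinge cannot swim and proposed one with three links. Their control theory has been developed within Resistive Force Theory \cite{GH}, which replaces the fluid by a local drag law; see \cite{GMZ} for planar chains and \cite{KB} for a spatial one. For the Stokes equations themselves, controllability is known for swimmers of other kinds: assemblies of spheres \cite{ADL,ADHLM}, generic deformable bodies with four controls \cite{LM}, and generic ciliates with three \cite{LT}.

Marchello, Morandotti, Shum and Zoppello \cite{MMSZ} found that in space two links may be enough. In their swimmer the axis of the hinge can turn about the first link. They add a torsional drag $C_\tau$ on this link to Resistive Force Theory and prove that position and orientation can be controlled for almost all values of the parameters. If $C_\tau=0$, the swimmer is a scallop again.

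Whether two actual rods behave in this way is a delicate question. For rods of radius $\eps$ in a fluid of unit viscosity, the normal drag coefficient is about $4\pi/L$, where
\[
L\coloneqq\log(1/\eps),
\]
and the corrections to it are only logarithmically smaller. On the other hand, $C_\tau$ is about $4\pi\eps^2$. The effect that drives the swimmer is therefore far smaller than the error of the model in which it was found. The rigorous results of \cite{HPS}, for separated filaments, and of \cite{MOS}, for a smooth closed one, do not describe this effect. The coupling between spin and translation has been studied for Purcell's torus \cite{LK} and, by formal and numerical methods, for smooth filaments \cite{MD,WIG}. We know of no earlier result on it for rods that meet at an angle.

\smallskip

In this paper we work with the Stokes equations. The links are cylinders of radius $\eps$ which stop at a distance proportional to $\eps$ from the joints, and the joints do not interact with the fluid. Our first result, Theorem~\ref{th:limit}, gives the total force and torque on a chain in which one link spins with unit angular velocity while the others are at rest. Besides the torsional drag, one finds at each joint of that link a force of magnitude
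\begin{equation}\label{eq:intro}
2\pi\eps^2\cot(\varphi/2),
\end{equation}
normal to the two links that meet there at the angle $\varphi$. It has the same order as the torsional drag. Thus Resistive Force Theory with torsional drag is not the thin limit of the swimmer, however its coefficients are chosen.

The origin of \eqref{eq:intro} is simple. At distance $s$ from the joint, the neighbouring link is exposed to a swirl of size $\eps^2/s$, and the integral of $1/s$ cancels the logarithm in the drag coefficient. All scales between $\eps$ and $1$ contribute equally, so the energy estimate that justifies Resistive Force Theory is not sufficient. We obtain the required control by an iteration over these scales.

With the correct limit in hand, we prove in Theorem~\ref{th:contr} that the $2$-link swimmer is indeed controllable in a Stokes fluid. This holds for all lengths and for an arbitrarily short range of the hinge, once $\eps$ is below a threshold that depends on them. Neither the number of rigid parts nor the number of controls can be reduced. Theorem~\ref{th:contrN} extends the result to $N$ links of arbitrary lengths, provided that the last $N-1$ links are allowed to move as one straight rod.

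We then solve, to leading order in $\eps$, the problem of translating the $2$-link swimmer with the least energy. By Theorem~\ref{th:opt}, for links of lengths $\ell_1$ (the rotor) and $\ell_2$ the optimal efficiency is
\[
\Big(\frac{\ell_1+\ell_2}{2\ell_1}\,v_*^2+o(1)\Big)\,\eps^2\log(1/\eps),
\]
where $v_*>0$ is the value of an explicit minimax problem in two real variables. This is a sharp quantitative form of the scallop theorem for this swimmer. The optimum is approached by strokes which do almost all of their spinning at three hinge angles or fewer. The force \eqref{eq:intro} matters here: for equal links that bend little, leaving it out overestimates the efficiency by a factor close to $(12/7)^2$.

\smallskip

Section~\ref{sec:dyn} contains the hydrodynamic analysis and the equations of motion. Controllability is proved in Section~\ref{sec:contr} for two links and in Section~\ref{sec:N} for $N$ links. Section~\ref{sec:opt} deals with the minimisation of the energy, and Section~\ref{sec:concl} discusses the limitations of the results.

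\section{Dynamics of a chain of thin links}\label{sec:dyn}

\subsection{Setting and statement of the thin limit}

Fix $N\geq2$, lengths $\ell_1,\dots,\ell_N>0$ and a clearance parameter $\lambda\geq1$. A \emph{chain} is a polygonal line with vertices $x_0,\dots,x_N$ and sides $\Gamma_i=[x_{i-1},x_i]$ of length $\ell_i$ and direction $\bt_i=(x_i-x_{i-1})/\ell_i$. Its \emph{joints} are $x_1,\dots,x_{N-1}$. The \emph{link} $K_i$ is the closed solid cylinder of radius $\eps$ whose axis is $\Gamma_i$ shortened by $\lambda\eps$ at each end, and $K\coloneqq\bigcup_iK_i$.

Seen from either endpoint of $\Gamma_i$, the link lies in a cone of aperture $\varphi_\lambda\coloneqq2\arctan(1/\lambda)$. We call the chain \emph{admissible} if non-consecutive sides are disjoint and the angle between consecutive sides, which is $\pi$ at a straight joint, exceeds $\varphi_\lambda$. Throughout, the chain ranges in a compact set of admissible chains and $\eps$ is small. The positive constants $c,C$, and those implicit in $O(\cdot)$, are independent of $\eps$ and uniform on this set.

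We put
\[
d(x)\coloneqq\eps+\dist(x,\{x_1,\dots,x_{N-1}\}),\qquad D_i(x)\coloneqq\eps+\dist(x,\Gamma_i).
\]
Admissibility gives $\dist(x,K_i)+\dist(x,K_j)\geq c\,d(x)$ for $i\neq j$. Hence there are smooth cut-off functions $\chi_i$ with disjoint compact supports, each invariant under rotations about $\Gamma_i$, such that
\begin{equation}\label{eq:chi}
\begin{gathered}
\chi_i=1\ \text{ where }\dist(x,K_i)\leq c\,d,\qquad \chi_i=0\ \text{ where }\dist(x,K_i)\geq d/4,\\
|\nabla^k\chi_i|\leq C_k\,d^{-k}.
\end{gathered}
\end{equation}
We also fix $r_0\in(0,1]$ so small that the ball of radius $2r_0$ about a joint contains no other vertex and meets only two links.

The viscosity is equal to $1$. Let $\cV$ be the space of divergence-free fields in $L^6(\R^3)$ with gradient in $L^2$, with the scalar product $a(u,v)\coloneqq\int\nabla u:\nabla v$. Given an $N$-tuple $U=(U_1,\dots,U_N)$ of rigid velocity fields, the \emph{Stokes flow} $w_U$ is the element of $\cV$ of least norm that equals $U_i$ on each $K_i$. It is orthogonal to the elements of $\cV$ that vanish on $K$. The \emph{resistance form} is
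\begin{equation}\label{eq:R}
\cR(U,U')\coloneqq a(w_U,w_{U'})=a(v,w_{U'})\qquad\text{for every $v\in\cV$ equal to $U$ on $K$.}
\end{equation}
It is the power, in the motion $U'$, of the forces that the links exert on the fluid in the motion $U$. In particular, $\cR(U,U)$ is the power expended. If $\Omega_i$ is the angular velocity of $U_i$, integrating $|\nabla w_U|^2$ over $K$ alone gives
\begin{equation}\label{eq:trivial}
\cR(U,U)\geq c\,\eps^2\textstyle\sum_i|\Omega_i|^2.
\end{equation}

We identify $\fse(3)$ with the rigid velocity fields, and these with the $N$-tuples whose entries are all equal. The \emph{spin} $S_i$ is the $N$-tuple whose $i$-th entry is $\bt_i\times(x-x_i)$ and whose other entries are zero. Finally, we set
\[
\cQ(U,U')\coloneqq\sum_{i=1}^N\int_{\Gamma_i}U_i\cdot\big(\Id-\tfrac12\bt_i\otimes\bt_i\big)U_i'\,\de s,\qquad
\bb_j\coloneqq\frac{\bt_j\times\bt_{j+1}}{1+\bt_j\cdot\bt_{j+1}}\quad(0<j<N),
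\]
and $\bb_0=\bb_N\coloneqq0$.

\begin{theorem}[The thin limit]\label{th:limit}
The following estimates hold as $\eps\to0$, uniformly on compact sets of admissible chains and for $U,U'$ in bounded sets.
\begin{itemize}
\item[(i)] $\cR(U,U')=\dfrac{4\pi}{L}\big(\cQ(U,U')+O(L^{-1/2})\big)$, and $\cR(U,U)\geq\dfrac cL\,\cQ(U,U)$.
\item[(ii)] $\cR(S_i,S_i)=4\pi\eps^2\big(\ell_i+O(\eps)\big)$.
\item[(iii)] If $U\in\fse(3)$ has angular velocity $\Omega$, then
\[
\cR(S_i,U)=4\pi\eps^2\Big(\ell_i\,\bt_i\cdot\Omega-\tfrac12\bb_{i-1}\cdot U(x_{i-1})-\tfrac12\bb_i\cdot U(x_i)+O(L^{-1/2})\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) is Resistive Force Theory. It is proved for separated filaments in \cite{HPS}, whose method we follow for this part. Part (ii) is the classical torsional drag. The new statement is (iii): the action of the fluid on the chain is equivalent to the couple $-4\pi\eps^2\ell_i\bt_i$ together with the forces $2\pi\eps^2\bb_j$ at $x_j$, for $j=i-1,i$.

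The vector $2\bb_j$ is the discrete curvature binormal of \cite{Bergou}. If all the links of a finely subdivided curve spin at unit rate, the joint forces formally add up to the density $2\pi\eps^2\,\bt\times\partial_s\bt$. This agrees with the leading term for smooth filaments in \cite{LK,MD}.
\end{remark}

The proof occupies the next three subsections.

\subsection{Force layers}

We begin with a uniform solvability result for the divergence.

\begin{lemma}\label{lem:div}
Let $B$ be either a fixed large ball containing the chain, or a ball centred at a joint with radius $r\in[M_0\eps,r_0]$, where $M_0$ is a large constant. For every $q\in L^2(B\setminus K)$ with zero mean there is $\phi\in H^1_0(B\setminus K)$ such that $\dive\phi=q$ and $\|\nabla\phi\|_{L^2}\leq C\|q\|_{L^2}$.
\end{lemma}

\begin{proof}
A bounded domain is a John domain with constant $c$ if each of its points can be joined to a fixed centre by a curve along which the distance to the boundary is at least $c$ times the length travelled. On such a domain the assertion holds with $C$ depending only on $c$ \cite{ADM,DRS}.

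Here the curves can be chosen with $c$ independent of $\eps$ and $r$. From a point $x$, move straight away from the nearest link, which is convex, until the distance to $K$ is at least a small multiple of $d(x)$. Near a joint, continue perpendicularly away from a plane containing the two axes. The distance to the two links does not decrease, and it is at least the length of this second piece minus $\eps$. For points near $\partial B$, add an inward radial drift to these motions. In this way one reaches a point whose distance to $K\cup\partial B$ is comparable with the radius of $B$. From there the centre is reached along a curve of comparable length that stays at a comparable distance from the boundary.
\end{proof}

Let $G(x)=(8\pi|x|)^{-1}(\Id+x\otimes x/|x|^2)$ be the Stokeslet. For $f\colon\Gamma_i\to\R^3$, let $F_i[f]$ be the measure that spreads the force $f$ per unit length uniformly over the circles of the lateral surface of $K_i$. The field $W_i[f]\coloneqq G*F_i[f]$ belongs to $\cV$ and satisfies
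\begin{equation}\label{eq:layer}
a(W_i[f],v)=\langle F_i[f],v\rangle\qquad\text{for all }v\in\cV.
\end{equation}

\begin{lemma}\label{lem:layer}
Let $|f|+|f'|\leq1$, $W=W_i[f]$, $d_-=\eps+|x-x_{i-1}|$ and $d_+=\eps+|x-x_i|$.
\begin{itemize}
\item[(a)] For every $x$ we have $\int_{B(x,\eps)}|\nabla W|^2\leq C\eps^3D_i(x)^{-2}$. Moreover, $a(W,W)\leq CL$.
\item[(b)] On bounded sets, with $\bar x$ the point of $\Gamma_i$ nearest to $x$,
\[
W(x)=\frac1{8\pi}\log\frac{d_-d_+}{D_i^2}\,(\Id+\bt_i\otimes\bt_i)f(\bar x)+O(1).
\]
\item[(c)] If $f$ is constant, then $|\nabla W|\leq C/\min(d_-,d_+)$ at the interior points of $K_i$ whose distance from its flat ends is at least $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The part of the layer within distance $2\eps$ of $x$ is empty unless $D_i(x)\leq4\eps$, and by scaling it generates a flow of energy $O(\eps)$. The rest contributes at most $C\int_\R(D_i(x)+|s|)^{-2}\de s$ to the gradient in $B(x,\eps)$. The second bound follows by integrating the first and using $\nabla W=O(|x|^{-2})$ at infinity.

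(b) Let $s$ be the axial coordinate measured from $\bar x$. The circles with $|s|\leq4D_i$ contribute $O(1)$. On the others, the kernel is $(8\pi|s|)^{-1}(\Id+\bt_i\otimes\bt_i)+O(D_is^{-2})$ and the density is $f(\bar x)+O(|s|)$. Integration in $s$ gives the formula.

(c) The integral of $\nabla G$ along a whole line is the gradient of the planar kernel
\[
\frac1{4\pi}\big(-(\Id+\bt_i\otimes\bt_i)\log\rho+\be_\rho\otimes\be_\rho\big),
\]
where $\rho$ and $\be_\rho$ are the distance and the direction from the line. The average of this kernel over sources on a circle is constant inside the circle. For the logarithm this is classical. The trace-free part of $\be_\rho\otimes\be_\rho$ is, in complex notation and for $|z|<|\zeta|=1$,
\[
\frac{\zeta-z}{\bar\zeta-\bar z}=\frac{\zeta(\zeta-z)}{1-\bar z\zeta},
\]
which has zero mean in $\zeta$. So the layer on the infinite cylinder produces no gradient inside it. The two parts that must be removed to obtain $W$ contribute at most $C/\min(d_-,d_+)$.
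\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}(i)]
Let $f_i\coloneqq\frac{4\pi}L(\Id-\frac12\bt_i\otimes\bt_i)U_i$ and $w^0\coloneqq\sum_iW_i[f_i]$. The matrix $\Id-\frac12\bt_i\otimes\bt_i$ is the inverse of $\Id+\bt_i\otimes\bt_i$. By Lemma~\ref{lem:layer}(b), within distance $\eps$ of $K_i$ we therefore have
\[
|U_i-w^0|\leq C\big(1+|\log(d_-d_+)|\big)/L.
\]
Cut off $U_i-w^0$ at distance $c\eps$ from $K_i$ and sum over $i$. By Lemma~\ref{lem:layer}(a), the gradient of the resulting field has $L^2$ norm $O(1/L)$. Lemma~\ref{lem:div} makes it divergence-free without changing this bound or its values on $K$. Since $w_U-w^0$ is orthogonal to the elements of $\cV$ vanishing on $K$, it follows that $\|\nabla(w_U-w^0)\|_{L^2}\leq C/L$. In particular,
\begin{equation}\label{eq:energy}
\|\nabla w_U\|_{L^2}\leq CL^{-1/2}.
\end{equation}
By \eqref{eq:layer}, $a(w^0,w_{U'})=\frac{4\pi}L(\cQ(U,U')+O(\eps))$, and the expansion follows.

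The $f_i$ are affine, so $|f_i|+|f_i'|\leq C\cQ(U,U)^{1/2}/L$. Thus $a(w^0,w^0)\leq C\cQ(U,U)/L$, whereas $a(w^0,w_U)\geq c\,\cQ(U,U)/L$ by \eqref{eq:layer}. The Cauchy--Schwarz inequality gives the lower bound.
\end{proof}

\subsection{The flow near a joint}

Take a joint $x_j$ as the origin and write $B_r=B(0,r)$. In $B_{r_0}$ we have $d=\eps+|x|$, and we put $D\coloneqq\min(D_j,D_{j+1})$. For $M_0\eps\leq r\leq r_0$, let
\[
\tau\coloneqq\log(r/\eps),\qquad \|y\|_r^2\coloneqq r^{-3}\int_{B_r}|y|^2+r^{-1}\int_{B_r}|\nabla y|^2.
\]
Let $\eta_r$ be equal to $1$ where $D\leq2\eps$, equal to $0$ where $D\geq\sqrt{\eps r}$, and affine in $\log D$ in between. Then
\begin{equation}\label{eq:eta}
\eta_r=1\ \text{ on }K\cap B_r,\qquad\|\eta_r\|_r\leq C\tau^{-1/2}.
\end{equation}

We call $y\in H^1(B_r)$ a \emph{solution in $B_r$} if $\dive y=0$ and $a(y,\phi)=0$ for all divergence-free $\phi\in H_0^1(B_r)$ that vanish on $K$. The next lemma says that at any one scale the links have little influence. Its proof uses the compactness method familiar from \cite{AL}.

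\begin{lemma}\label{lem:decay}
There is an absolute constant $C_0$ with the following property. For every $\theta\in(0,\frac14]$ there is $M\geq M_0$ such that, if $M\eps\leq r\leq r_0$, $y$ is a solution in $B_r$, and $h\in H^1(B_r)$ equals $y$ on $K\cap B_r$, then
\[
(\theta r)^{-1/2}\|\nabla y\|_{L^2(B_{\theta r})}\leq C_0\theta\|y\|_r+M\|h\|_r.
\]
\end{lemma}

\begin{proof}
By interior regularity we can choose $C_0$ so that every Stokes flow $y$ in the whole of $B_1$ with $\|y\|_1\leq1$ satisfies $\theta^{-1/2}\|\nabla y\|_{L^2(B_\theta)}\leq C_0\theta/2$.

Suppose that the assertion fails for some $\theta$ and every large integer $M=n$, and rescale to $r=1$. We obtain solutions $y_n$, for links whose radius tends to zero, and fields $h_n$ with
\[
\|y_n\|_1=1,\qquad\|h_n\|_1\to0,\qquad\theta^{-1/2}\|\nabla y_n\|_{L^2(B_\theta)}>C_0\theta.
\]
Along a subsequence, $y_n\to y$ weakly in $H^1$ and strongly in $L^2$. The rescaled functions \eqref{eq:eta}, which we call $\eta_n$, tend to zero in $H^1$. By Lemma~\ref{lem:div},
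\begin{equation}\label{eq:pressure}
|a(y_n,\phi)|\leq C\|\dive\phi\|_{L^2}\qquad\text{for all $\phi\in H_0^1(B_1)$ vanishing on the links.}
\end{equation}
Applying this to $(1-\eta_n)\phi$, with $\phi$ smooth, compactly supported and divergence-free, shows that $y$ is a Stokes flow in the whole of $B_1$. In particular it is smooth there.

Next, let $\zeta\geq0$ be a test function in $B_1$ equal to $1$ on $B_{1/2}$. The field $\zeta\,(y_n-h_n-(1-\eta_n)y)$ vanishes on the links and differs from $\zeta(y_n-y)$ by $o(1)$ in $H^1$. Its divergence thus tends to zero in $L^2$, and \eqref{eq:pressure} gives $\int\zeta\,\nabla y_n:\nabla(y_n-y)\to0$. Hence $\nabla y_n\to\nabla y$ strongly in $L^2(B_{1/2})$, which contradicts the choice of $C_0$.
\end{proof}

There are about $L$ scales between $\eps$ and $r_0$, and the small effects of the links accumulate over them. We absorb these effects into the comparison flows
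\[
W^{\bc}\coloneqq\sum_{k=j,j+1}W_k\big[4\pi(\Id-\tfrac12\bt_k\otimes\bt_k)\bc\big],\qquad\bc\in\R^3.
\]

\begin{proposition}\label{prop:joint}
Let $U\in\fse(3)$ satisfy $|U(0)|\leq1$ and $|\Omega|\leq1$, and let $\bc_0\coloneqq U(0)/L$. Then
\[
\int_{B_{r_0}}\frac{|\nabla(w_U-W^{\bc_0})|}{d^2}\,\de x\leq CL^{-1/2}.
\]
\end{proposition}

\begin{proof}
We proceed in three steps.

\noindent\textit{Step 1.} Let $Y^{\bc}\coloneqq L\bc-W^{\bc}$. Since $\max(D_j,D_{j+1})$ is comparable with $d$, Lemma~\ref{lem:layer}(b) gives, in $B_{r_0}$,
\begin{equation}\label{eq:Y}
Y^{\bc}=\Big(L-\log\frac d{D_jD_{j+1}}\Big)\bc+O(|\bc|)=\log(D/\eps)\,\bc+O(|\bc|).
\end{equation}
From this and Lemma~\ref{lem:layer}(a) we obtain
\begin{equation}\label{eq:Y2}
\begin{gathered}
\frac1{|B_r|}\int_{B_r}Y^{\bc}=\tau\bc+O(|\bc|),\\
r^{-1}\int_{B_r}|\nabla Y^{\bc}|^2\leq C\tau|\bc|^2,\qquad r^{-2}\int_{B_r}|\nabla Y^{\bc}|\leq C|\bc|.
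\end{gathered}
\end{equation}

The field $y^{\bc}\coloneqq w_U-U(0)+Y^{\bc}$ is a solution in $B_{r_0}$, and it equals $\Omega\times x+Y^{\bc}$ on $K$. We claim that these values have an extension $h$ to $B_r$ with
\begin{equation}\label{eq:ext}
\|h\|_r\leq C(|\bc|+r)\,\tau^{-1/2}.
\end{equation}
Let $\pi_k$ be the nearest-point projection onto $K_k$. Let $\zeta$ be a cut-off function equal to $1$ on $B_{C_1\eps}$ and supported in $B_{2C_1\eps}$, with $C_1$ large and fixed. Put
\[
\tilde h\coloneqq\zeta Y^{\bc}+(1-\zeta)\sum_{k=j,j+1}\chi_k\,Y^{\bc}\circ\pi_k.
\]
Then $\tilde h=Y^{\bc}$ on $K\cap B_r$, and $|\tilde h|\leq C|\bc|$ by \eqref{eq:Y}. Outside $B_{2C_1\eps}$ we have $|\nabla\tilde h|\leq C|\bc|/d$. Indeed, on each link the gradient of its own layer is bounded by Lemma~\ref{lem:layer}(c), and the other layer is at distance at least $c\,d$. In $B_{2C_1\eps}$, the integral of $|\nabla\tilde h|^2$ is at most $C\eps|\bc|^2$ by Lemma~\ref{lem:layer}(a). The integral of $d^{-2}$ over the support of $\eta_r$ in $B_r$ is $O(\sqrt{\eps r})$. Hence $h\coloneqq\eta_r(\Omega\times x+\tilde h)$ satisfies \eqref{eq:ext}.

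\smallskip
\noindent\textit{Step 2.} Let $C_P$ be such that $\|y\|_r\leq C_Pr^{-1/2}\|\nabla y\|_{L^2(B_r)}$ whenever $y$ has zero mean on $B_r$. Fix $\theta\leq\frac14$ with $C_PC_0\theta\leq\frac14$, and let $M$ be given by Lemma~\ref{lem:decay}. Put $r_k\coloneqq\theta^kr_0$ and $\tau_k\coloneqq\log(r_k/\eps)$. Let $n$ be the last index with $\tau_n\geq\tau_*$, where $\tau_*\geq\log M$ is a large constant to be chosen. In this step the constants $C$ do not depend on $\tau_*$.

For $1\leq k\leq n$, by \eqref{eq:Y2} there is a unique $\bc_k$ such that $y^{\bc_k}$ has zero mean on $B_{r_k}$. For $0\leq k\leq n$ let $E_k\coloneqq\|y^{\bc_k}\|_{r_k}$. Since $y^{\bc_0}=w_U-W^{\bc_0}$, estimate \eqref{eq:energy}, Lemma~\ref{lem:layer}(a) and Sobolev's inequality give $E_0\leq CL^{-1/2}$.

Taking the mean of $y^{\bc_{k+1}}=y^{\bc_k}+Y^{\bc_{k+1}-\bc_k}$ on $B_{r_{k+1}}$ yields
\begin{equation}\label{eq:dc}
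|\bc_{k+1}-\bc_k|\leq CE_k/\tau_{k+1}.
\end{equation}
Taking its gradient, and using Lemma~\ref{lem:decay}, \eqref{eq:Y2} and \eqref{eq:ext}, yields
\[
E_{k+1}\leq\tfrac14E_k+C(|\bc_k|+r_k)\tau_k^{-1/2}+C\tau_{k+1}^{1/2}|\bc_{k+1}-\bc_k|.
\]
By \eqref{eq:dc}, the last term is at most $\frac14E_k$ if $\tau_*$ is large.

Suppose that $|\bc_0|,\dots,|\bc_{k-1}|\leq2/L$. The numbers $\tau_m$ decrease in arithmetic progression, and $\tau_m\leq L\leq C(1+m)\tau_m$. Solving the recursion, and then summing \eqref{eq:dc}, we find
\begin{equation}\label{eq:iter}
\begin{split}
E_k&\leq C\big(2^{-k}L^{-1/2}+L^{-1}\tau_k^{-1/2}\big),\\
|\bc_k-\bc_0|&\leq CL^{-3/2}+CL^{-1}\sum_{m\leq k}\tau_m^{-3/2}\leq CL^{-1}\tau_k^{-1/2}.
\end{split}
\end{equation}
If $\tau_*$ is large, this implies $|\bc_k|\leq2/L$. By induction, \eqref{eq:iter} holds for all $k\leq n$.

\smallskip
\noindent\textit{Step 3.} Since $y^{\bc_0}=y^{\bc_k}-Y^{\bc_k-\bc_0}$, the last bound in \eqref{eq:Y2} gives
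\[
r_k^{-2}\int_{B_{r_k}}|\nabla y^{\bc_0}|\leq C\big(E_k+|\bc_k-\bc_0|\big).
\]
We have $d\geq c\,r_k$ outside $B_{r_{k+1}}$, and $d\geq c\,r_n$ everywhere. It remains to sum over $k\leq n$, using \eqref{eq:iter} and $\sum_k\tau_k^{-1/2}\leq CL^{1/2}$.
\end{proof}

\subsection{The spinning link}

\begin{proof}[Proof of Theorem~\ref{th:limit}(ii) and (iii)]
We first describe the flow around link $i$ alone, and then take the other links into account.

\noindent\textit{Step 1.} Let $(\rho,s)$ be cylindrical coordinates about $\Gamma_i$, with $s=0$ at $x_{i-1}$. A field
\[
Z=\Psi(\rho,s)\,\bt_i\times(x-x_i)
\]
is divergence-free, and it is harmonic where $\Psi_{\rho\rho}+3\rho^{-1}\Psi_\rho+\Psi_{ss}=0$. This is Laplace's equation for axially symmetric functions in $\R^5$, a classical reduction \cite{Weinstein}. Let $\Psi$ be the capacitary potential of the five-dimensional cylinder $\{\rho\leq\eps,\ \lambda\eps\leq s\leq\ell_i-\lambda\eps\}$. Then $Z$ is the Stokes flow of the isolated spinning link, with zero pressure.

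Put $\sigma(s)\coloneqq\min(s,\ell_i-s)$ and
\[
\Psi_0\coloneqq\frac{\eps^2}2\int\frac{\de s'}{(\rho^2+(s-s')^2)^{3/2}},\qquad
\Psi_1\coloneqq\eps^4\int\frac{\sigma(s')^{-2}\,\de s'}{(\rho^2+(s-s')^2)^{3/2}},
\]
where both integrals are over $\{\sigma(s')\geq(\lambda+1)\eps\}$. These functions are harmonic in $\R^5$ outside the cylinder. On its boundary, $|1-\Psi_0|\leq C\eps^2\sigma(s)^{-2}\leq C\Psi_1$. By the maximum principle,
\begin{equation}\label{eq:Psi}
|\Psi-\Psi_0|\leq C\Psi_1\leq C\eps^3D_i^{-3}\qquad\text{outside }K_i.
\end{equation}

This has three consequences. First, $|Z|\leq C\eps^2/D_i$. Second, at infinity $Z$ is asymptotic to the flow of a point couple $T_i\bt_i$, with $T_i=4\pi\eps^2\ell_i+O(\eps^3)$. So the isolated link exerts this couple and no force, that is,
\begin{equation}\label{eq:couple}
a(Z,v)=T_i\,\bt_i\cdot\Omega\qquad\text{if $v\in\cV$ is rigid on $K_i$ with angular velocity $\Omega$.}
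\end{equation}
Third, consider a neighbouring link, attached at the joint $x_j$ with angle $\varphi$. For $r>0$,
\[
\int_0^\infty(r^2-2rs\cos\varphi+s^2)^{-3/2}\,\de s=\frac1{r^2(1-\cos\varphi)},
\]
and $\cos\varphi=-\bt_j\cdot\bt_{j+1}$. Hence, on the cross-section of that link at distance $r$ from $x_j$,
\begin{equation}\label{eq:swirl}
Z=\frac{\eps^2}{2r}\,\bb_j+O\big(\eps^3r^{-2}+\eps^2\big).
\end{equation}

\smallskip
\noindent\textit{Step 2.} Since $\chi_i$ is axially symmetric, $\chi_iZ$ belongs to $\cV$. It equals $S_i$ on $K$, and
\begin{equation}\label{eq:J}
a(\chi_iZ,v)=a(Z,v)+\int J\cdot v\quad\text{for }v\in\cV,\qquad J\coloneqq\Delta\big((1-\chi_i)Z\big).
\end{equation}
The field $J$ is azimuthal and axially symmetric, and it vanishes outside the support of $\nabla\chi_i$. By \eqref{eq:chi} and the interior gradient estimate for the harmonic field $Z$, we have $|J|\leq C\eps^2d^{-3}$. Minimality now gives
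\[
T_i=a(Z,Z)\leq\cR(S_i,S_i)\leq a(\chi_iZ,\chi_iZ)=T_i+\int J\cdot\chi_iZ\leq T_i+C\eps^4\int d^{-4}.
\]
The last term is $O(\eps^3)$, which proves (ii).

\smallskip
\noindent\textit{Step 3.} Let $U\in\fse(3)$. By \eqref{eq:R}, \eqref{eq:couple} and \eqref{eq:J},
\begin{equation}\label{eq:SU}
\cR(S_i,U)=T_i\,\bt_i\cdot\Omega+\int J\cdot w_U.
\end{equation}
For each neighbour $K_k$ of $K_i$, attached at $x_j$, let $f_k$ be the constant density $\frac{4\pi}L(\Id-\frac12\bt_k\otimes\bt_k)U(x_j)$. Let $\widehat W$ be the sum of the corresponding fields $W_k[f_k]$. We claim that
\begin{equation}\label{eq:replace}
\int J\cdot(w_U-\widehat W)=O(\eps^2L^{-1/2}).
\end{equation}

Outside the balls of radius $r_0$ about the joints of link $i$ we have $|J|\leq C\eps^2$, and it suffices to use $\|w_U-\widehat W\|_{L^6}\leq CL^{-1/2}$. Let $B$ be one of these balls. The field $J$ has zero mean on every circle about $\Gamma_i$, so Poincar\'e's inequality on these circles gives
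\begin{equation}\label{eq:circles}
\Big|\int_BJ\cdot v\Big|\leq C\eps^2\int_B|\nabla v|\,d^{-2}.
\end{equation}
In $B$ we split $w_U-\widehat W$ into three terms. The first is $w_U-W^{\bc_0}$, which is controlled by \eqref{eq:circles} and Proposition~\ref{prop:joint}. The second is a layer $W_i[f]$ with constant $f$. Its contribution is linear in $f$, and by rotational symmetry it depends only on $f\cdot\bt_i$. It therefore vanishes, since a reflection in a plane through $\Gamma_i$ reverses $J$ and preserves $W_i[\bt_i]$. The third comes from the other neighbour, if there is one, and has gradient $O(1/L)$ in $B$. This proves \eqref{eq:replace}.

Finally, $\chi_iZ$ vanishes on $K_k$ and $\bb_j\cdot\bt_k=0$. By \eqref{eq:layer}, \eqref{eq:J} and \eqref{eq:swirl},
\[
\begin{split}
\int J\cdot W_k[f_k]=-\langle F_k[f_k],Z\rangle&=-\frac{4\pi}L\,\bb_j\cdot U(x_j)\int_{\lambda\eps}^{\ell_k-\lambda\eps}\frac{\eps^2\,\de r}{2r}+O(\eps^2/L)\\
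&=-2\pi\eps^2\,\bb_j\cdot U(x_j)+O(\eps^2/L).
\end{split}
\]
Together with \eqref{eq:SU} and \eqref{eq:replace}, this is (iii).
\end{proof}

\subsection{The equations of motion of the $2$-link swimmer}

Let $N=2$. The co-moving frame has its origin at the joint and axes $\be_1$, $\bn\times\be_1$, $\bn$. From the joint, link $1$ points along $\be_1$ and link $2$ along
\[
\be_2=\cos\varphi\,\be_1+\sin\varphi\,\bn\times\be_1,
\]
so that both axes lie in the plane $\Pi\coloneqq\bn^\perp$. Link $2$ turns about the hinge axis $\bn$. Link $1$, the \emph{rotor}, turns about its own axis by an angle $\vartheta\in\R$. Seen from link $1$, this is the joint of \cite{MMSZ}, with the sign of $\vartheta$ reversed. An \emph{admissible range} for the hinge is any compact interval $I\subset(\varphi_\lambda,2\pi-\varphi_\lambda)$ with non-empty interior. It may contain the straight shape $\varphi=\pi$.

\begin{lemma}\label{lem:smooth}
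For any $N$ and fixed $\eps$, the form $\cR$ depends smoothly on the positions of the links. For $N=2$, each derivative of $\cR$ with respect to $\varphi$ is $O(1/L)$ on an admissible range.
\end{lemma}

\begin{proof}
Given rigid displacements $g_i$ close to the identity, the map $\Phi(x)=x+\sum_i\chi_i(x)(g_ix-x)$ is a diffeomorphism equal to $g_i$ near $K_i$. The Piola transform $u\circ\Phi=(\det\nabla\Phi)^{-1}\nabla\Phi\,\hat u$ maps $\cV$ onto itself and preserves rigidity on the links. It turns $a$ into a smooth family of coercive forms in $\hat u$. Their minimum on the fixed affine space $\{\hat u=U\text{ on }K\}$ is then smooth too.

For $N=2$, let $g_1$ be the identity and let $g_2$ be a rotation about the hinge. By \eqref{eq:chi}, $\nabla\Phi$ and $d\,\nabla^2\Phi$ are bounded uniformly in $\eps$, together with their derivatives in the angle. The transformed integrand is quadratic in $(\nabla\hat u,\hat u/d)$. By Hardy's inequality, the derivatives of the forms are bounded uniformly in $\eps$. Those of the minimum are thus at most $Ca(w_U,w_U)\leq C/L$.
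\end{proof}

Let $g\in SE(3)$ be the placement of the co-moving frame, and put $H\coloneqq(0,\bn\times x)$ and $S\coloneqq(\be_1\times x,0)$. In this frame the links have velocity $g^{-1}\dot g+\dot\varphi H+\dot\vartheta S$. The total force and torque vanish precisely when this velocity is $\cR$-orthogonal to $\fse(3)$. Hence
\begin{equation}\label{eq:motion}
g^{-1}\dot g=\xi_1^\eps(\varphi)\,\dot\varphi+\xi_2^\eps(\varphi)\,\dot\vartheta,
\end{equation}
where $\xi_1^\eps,\xi_2^\eps\in\fse(3)$ are defined by
\begin{equation}\label{eq:balance}
\cR(\xi_1^\eps+H,U)=\cR(\xi_2^\eps+S,U)=0\qquad\text{for all }U\in\fse(3).
\end{equation}
They are smooth by Lemma~\ref{lem:smooth}. So the Cauchy problem for \eqref{eq:motion} has a unique solution for all integrable controls $(\dot\varphi,\dot\vartheta)$ that keep $\varphi$ in $I$.

\section{Controllability}\label{sec:contr}

\subsection{Preliminaries}\label{sec:prel}

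\begin{defin}
A swimmer is \emph{controllable} if any two states, each consisting of a position, an orientation and an allowed shape, can be joined in any time $T>0$ by means of bounded controls and through allowed shapes.
\end{defin}

The reflection in $\Pi$ splits $\fse(3)$ into an even part $\fk$ and an odd part $\fp$. The elements of $\fk$ are the planar motions. An element of $\fp$ has on $\Pi$ the form $\zeta\bn$, with $\zeta$ an affine function, and we identify it with $\zeta$. Thus $\fp$ is spanned by the translation along $\bn$ and two rotations about axes in $\Pi$. The brackets of these three fields span $\fk$, so that
\begin{equation}\label{eq:gen}
\fp+[\fp,\fp]=\fse(3).
\end{equation}

The swimmer is symmetric about $\Pi$, the field $H$ is even, and $S$ is odd. Therefore $\xi_1^\eps\in\fk$ and $\xi_2^\eps\in\fp$. We remove $\xi_1^\eps$ by a change of gauge, in the sense of \cite{SW}. Let $\gamma_\eps(\varphi)$ be the planar motion of the scallop, defined by $\gamma_\eps'=\gamma_\eps\xi_1^\eps$ and $\gamma_\eps(\pi)=\Id$ on an admissible range containing $I$ and a neighbourhood of $\pi$. For $\tilde g\coloneqq g\,\gamma_\eps(\varphi)^{-1}$, equation \eqref{eq:motion} becomes
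\begin{equation}\label{eq:gauge}
\tilde g^{-1}\dot{\tilde g}=\eps^2L\,\beta_\eps(\varphi)\,\dot\vartheta,\qquad
\beta_\eps\coloneqq\frac{\gamma_\eps\,\xi_2^\eps\,\gamma_\eps^{-1}}{\eps^2L}\in\fp.
\end{equation}
In this \emph{scallop frame} the hinge only selects the rigid motion that the rotor produces.

The form $\cQ$ is positive definite on $\fk$ for every $\varphi$. Define $\xi_1\in\fk$ by $\cQ(\xi_1+H,U)=0$ for all $U\in\fk$, and let $\gamma'=\gamma\xi_1$, $\gamma(\pi)=\Id$. Both are analytic in $\varphi$. We write $\ell\coloneqq\ell_1+\ell_2$.

\begin{proposition}[Limit dynamics]\label{prop:beta}
As $\eps\to0$, $\beta_\eps\to\beta$ uniformly on compact subsets of $I\setminus\{\pi\}$. Here $\beta(\varphi)$ is the affine function which, with the swimmer placed at $\gamma(\varphi)$, has the value $p_0$ at the joint and the slope $p_i$ along link $i$, where
\begin{equation}\label{eq:p}
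p_0=\frac{2-4\cos\varphi+6\ell_1/\ell_2}{\ell\sin\varphi},\qquad
p_1=\frac{3\cot\varphi}{\ell_1^2}-\frac{3p_0}{2\ell_1},\qquad
p_2=-\frac{3\ell_1}{\ell_2^3\sin\varphi}-\frac{3p_0}{2\ell_2}.
\end{equation}
\end{proposition}

\begin{proof}
Theorem~\ref{th:limit}(i) gives $\xi_1^\eps\to\xi_1$, and hence $\gamma_\eps\to\gamma$, uniformly. Let $\varphi\neq\pi$, and let $U\in\fp$ have value $\hat p_0$ at the joint and slopes $\hat p_i$ along $\be_i$. Then
\[
\cQ(U,U)=\sum_{i=1,2}\int_0^{\ell_i}(\hat p_0+\hat p_is)^2\,\de s,\qquad
\be_1\cdot\Omega=\frac{\hat p_2-\hat p_1\cos\varphi}{\sin\varphi}.
\]
We have $\bt_1=-\be_1$, $S=-S_1$ and $\bb_1=-\cot(\varphi/2)\bn$. So Theorem~\ref{th:limit}(iii) reads
\[
\cR(S,U)=4\pi\eps^2\big(\ell_1\,\be_1\cdot\Omega-\tfrac12\hat p_0\cot(\varphi/2)+O(L^{-1/2})\big).
\]
By \eqref{eq:balance}, $\xi_2^\eps/(\eps^2L)$ converges to the solution of
\begin{equation}\label{eq:system}
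\begin{gathered}
\ell p_0+\tfrac12\ell_1^2p_1+\tfrac12\ell_2^2p_2=\tfrac12\cot(\varphi/2),\\
\tfrac12\ell_1^2p_0+\tfrac13\ell_1^3p_1=\ell_1\cot\varphi,\qquad
\tfrac12\ell_2^2p_0+\tfrac13\ell_2^3p_2=-\ell_1/\sin\varphi,
\end{gathered}
\end{equation}
which is \eqref{eq:p}.
\end{proof}

\begin{remark}
The joint force is the right-hand side of the first equation in \eqref{eq:system}. For $\ell_1=\ell_2=1$ we get $p_0=3\tan(\varphi/2)+\cot(\varphi/2)$. Formula (2.14) of \cite{MMSZ}, with $C_\tau/C_\perp=\eps^2L\to0$, gives only the first term.
\end{remark}

\subsection{The controllability theorem}

We use Cartesian coordinates $(X_1,X_2)$ on $\Pi$ in the scallop frame, so that the straight swimmer lies on the $X_1$-axis, and write
\[
\beta(\varphi)=q_0(\varphi)+q_1(\varphi)X_1+q_2(\varphi)X_2.
\]

\begin{lemma}\label{lem:nonplanar}
For all $\ell_1,\ell_2>0$, no arc of the curve $\beta$ lies in an affine plane of $\fp$. Moreover, $q_2$ has a double pole at $\varphi=\pi$.
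\end{lemma}

\begin{proof}
\noindent\textit{Step 1.} The $q_k$ are analytic on $(0,2\pi)$, apart from possible poles at $\pi$. The reflection $X_2\mapsto-X_2$ exchanges $\varphi$ with $2\pi-\varphi$ and reverses $S$. So $q_0$ and $q_1$ are odd functions of $\varphi-\pi$, and $q_2$ is even.

As $\varphi\to\pi$, \eqref{eq:p} shows that $p_0\sin\varphi\to6/\ell_2$, and that $p_1\sin\varphi$ and $p_2\sin\varphi$ have negative limits. The slope $(p_2-p_1\cos\varphi)/\sin\varphi$ across link $1$ thus has a double pole, and so does $q_2$.

Suppose that $\mu_0q_0+\mu_1q_1+\mu_2q_2=\mu_3$ on an interval, with constant $\mu_k$. By analyticity this holds everywhere, and its even part gives $\mu_2=\mu_3=0$. It remains to show that $\mu_0q_0+\mu_1q_1=0$ forces $\mu_0=\mu_1=0$.

\smallskip
\noindent\textit{Step 2.} Let $\ell_1=\ell_2$, both equal to $1$ after rescaling, and put $u\coloneqq\cos(\varphi/2)$. By symmetry the links have directions $(\pm\sqrt{1-u^2},u)$ and the joint is at a point $(0,y)$. The balance of forces gives $\de y/\de u=-1/(2-u^2)$, so that $y=-\artanh(u/\sqrt2)/\sqrt2$. From \eqref{eq:p},
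\[
q_1=\frac{p_1-p_2}{2\sqrt{1-u^2}}=\frac{3u}{2(1-u^2)},
\]
\[
q_0=p_0-y\,\frac{p_1+p_2}{2u}=\frac1{2u\sqrt{1-u^2}}\Big(6-4u^2-(12-9u^2)\frac{\artanh(u/\sqrt2)}{\sqrt2\,u}\Big).
\]
Hence $q_0=-\frac14u+\frac1{10}u^3+O(u^5)$, and
\begin{equation}\label{eq:cubic}
q_0+\tfrac16q_1=\tfrac7{20}u^3+O(u^5).
\end{equation}
The two functions are therefore independent.

\smallskip
\noindent\textit{Step 3.} Let $\ell_1\neq\ell_2$. We continue the equations to complex angles. In this step $x(\varphi)$ and $\be_i(\varphi)$ denote the joint and the directions of the links in the scallop frame. Write
\[
\be_i'=\omega_i\,\bn\times\be_i,\qquad\nu_i\coloneqq x'\cdot(\bn\times\be_i),\qquad\text{so that}\quad x'=\frac{\nu_1\be_2-\nu_2\be_1}{\sin\varphi}.
\]
By the definition of $\xi_1$, the point $(\nu_1,\nu_2,\omega_1,\omega_2)$ is the critical point, subject to $\omega_2-\omega_1=1$, of
\[
\sum_{i=1,2}\big(\ell_i\nu_i^2+\ell_i^2\nu_i\omega_i+\tfrac13\ell_i^3\omega_i^2\big)+\frac{\ell_1(\nu_1\cos\varphi-\nu_2)^2+\ell_2(\nu_1-\nu_2\cos\varphi)^2}{2\sin^2\varphi}.
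\]
The coefficients are rational in $z=e^{\mathrm i\varphi}$. At $z=0$ we have $1/\sin\varphi=0$ and $\cot\varphi=-\mathrm i$, and the form becomes
\[
\sum_{i=1,2}\big(\tfrac12\ell_i(\nu_i+\ell_i\omega_i)^2-\tfrac16\ell_i^3\omega_i^2\big).
\]
Its constrained critical point is non-degenerate. So $\nu_i$ and $\omega_i$ are rational in $z$ and regular at $z=0$, where
\[
\omega_1=-\frac{\ell_2^3}{\ell_1^3+\ell_2^3},\qquad\omega_2=\frac{\ell_1^3}{\ell_1^3+\ell_2^3}.
\]

A fixed linear functional on affine functions can be written as
\[
\zeta\mapsto P_0\,\zeta(x)+(P_1\be_1+P_2\be_2)\cdot\nabla\zeta,
\]
where $P_0$ and $P_0x+P_1\be_1+P_2\be_2$ do not depend on $\varphi$. Differentiating, we find that $\mathsf P=(P_0,P_1,P_2)^\top$ satisfies $\mathsf P'=\mathsf M\mathsf P$, with
\[
\mathsf M=\frac1{\sin\varphi}\begin{pmatrix}0&0&0\\ \nu_2&\omega_1\cos\varphi&\omega_2\\ -\nu_1&-\omega_1&-\omega_2\cos\varphi\end{pmatrix},\qquad
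\mathsf M\big|_{z=0}=\frac{\mathrm i\,\operatorname{diag}(0,\ell_2^3,\ell_1^3)}{\ell_1^3+\ell_2^3}.
\]
Define rows by $\mathsf r_0\coloneqq(p_0,p_1,p_2)$ and $\mathsf r_{k+1}\coloneqq\mathsf r_k'+\mathsf r_k\mathsf M$. If the functional vanishes on $\beta$, then $\mathsf r_k\mathsf P=0$ for all $k$.

These rows are rational in $z$ and regular at $z=0$. Since $\de/\de\varphi=\mathrm iz\,\de/\de z$, at $z=0$ we have $\mathsf r_k=\mathsf r_0\mathsf M^k$, and there
\[
\mathsf r_0=-\mathrm i\,\Big(-\frac4\ell,\ \frac3{\ell_1^2}+\frac6{\ell\ell_1},\ \frac6{\ell\ell_2}\Big).
\]
No entry is zero, and the diagonal entries of $\mathsf M$ are distinct. By Vandermonde's formula, the rational function $\det(\mathsf r_0,\mathsf r_1,\mathsf r_2)$ does not vanish at $z=0$. It is therefore non-zero at some real $\varphi$, and the functional is zero.
\end{proof}

\begin{theorem}[Controllability of the $2$-link]\label{th:contr}
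For all $\ell_1,\ell_2>0$, $\lambda\geq1$ and every admissible range $I$, there is $\eps_0>0$ such that, for $\eps<\eps_0$, the Stokes system \eqref{eq:motion} is controllable on $SE(3)\times I\times\R$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nonplanar} there are $\varphi_1,\dots,\varphi_4\in I\setminus\{\pi\}$ such that the points $\beta(\varphi_j)$ are affinely independent. By Proposition~\ref{prop:beta}, so are the points $\beta_\eps(\varphi_j)$ when $\eps$ is small. The four vectors
\[
A_j^\eps\coloneqq(\beta_\eps(\varphi_j),1)
\]
then span $\fp\oplus\R$, and by \eqref{eq:gen} they generate the Lie algebra $\fse(3)\oplus\R$. By the Rashevskii--Chow theorem \cite[Chapter~3]{ABB}, every element of the connected group $SE(3)\times\R$ is a finite product of factors $\exp(\sigma A_j^\eps)$, with $\sigma\in\R$.

By \eqref{eq:gauge}, moving the hinge alone leaves $(\tilde g,\eps^2L\vartheta)$ unchanged. Turning the rotor by $\sigma/(\eps^2L)$ with the hinge at $\varphi_j$ multiplies it on the right by $\exp(\sigma A_j^\eps)$. So we can give $(\tilde g,\vartheta)$ any value and then set $\varphi$ as required. The controls are piecewise constant, and rescaling time gives any duration $T$.
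\end{proof}

\begin{remark}\label{rem:uniform}
The construction is locally uniform in $\eps$. For every $\delta>0$ there are an integer $m$ and a neighbourhood $\cO$ of the identity in $SE(3)\times\R$ such that, for all small $\eps$, each element of $\cO$ is a product of $m$ factors $\exp(\sigma_kA_{j_k}^\eps)$ with $\sum_k|\sigma_k|\leq\delta$.

Indeed, the usual proof of the Rashevskii--Chow theorem \cite[Chapter~3]{ABB}, applied to the limits of the $A_j^\eps$, provides a product which is a submersion, as a function of the $\sigma_k$, at a point with $\sum_k|\sigma_k|<\delta/4$. Appending the inverse factors makes its value at that point the identity. The corresponding products for $\eps>0$ converge to it in $C^1$. By the inverse function theorem, they map a small neighbourhood of that point onto a set containing a fixed neighbourhood of the identity.
\end{remark}

\section{The $N$-link swimmer}\label{sec:N}

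As in \cite{MMSZ}, we describe the shape of a longer chain by two angles for each link after the first. Link $1$ lies along the third axis of its own frame. For $i\geq2$, the orientation of link $i$ relative to link $1$ is $R_3(\vartheta^{(i)})R_2(\varphi^{(i)})$, where $R_k$ is the rotation about the $k$-th axis. The controls are the derivatives of these $2N-2$ angles. The motion of link $1$ is again determined by the vanishing of the total force and torque, and by Lemma~\ref{lem:smooth} it obeys a smooth driftless control system.

\begin{theorem}[Controllability of the $N$-link]\label{th:contrN}
Let $N\geq2$ and $\ell_1,\dots,\ell_N>0$ be arbitrary. Let $\cS\subset(\R/2\pi\mathbb Z)^{2N-2}$ be a connected open set of shapes whose closure consists of admissible chains. Assume that, for some admissible range $I$, the set $\cS$ contains the shapes
\begin{equation}\label{eq:aligned}
\vartheta^{(2)}=\dots=\vartheta^{(N)}\in\R/2\pi\mathbb Z,\qquad\varphi^{(2)}=\dots=\varphi^{(N)}\in I.
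\end{equation}
Then, for all sufficiently small $\eps$, the $N$-link swimmer in a Stokes fluid is controllable on $SE(3)\times\cS$.
\end{theorem}

\begin{proof}
On the family \eqref{eq:aligned}, the links $2,\dots,N$ move as one rigid body of revolution. The swimmer is symmetric about the plane of the axes, so its motion has the form \eqref{eq:gauge}. The form $\cQ$ is that of a $2$-link swimmer with lengths $\ell_1$ and $\ell_2+\dots+\ell_N$. The same is true of the leading term in Theorem~\ref{th:limit}(iii) for $i=1$, which involves only the first joint.

Proposition~\ref{prop:beta} and the proof of Theorem~\ref{th:contr} therefore apply with these lengths, and any two states with shapes in \eqref{eq:aligned} can be joined. Since $\cS$ is open and connected, every state can be steered to such a state. Reversing the controls, every state can also be reached from one.
\end{proof}

\section{The optimal control problem}\label{sec:opt}

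We return to two links and fix an admissible range $I$. A \emph{stroke} is an absolutely continuous path $(\varphi,\vartheta)\colon[0,T]\to I\times\R$ with $\varphi(T)=\varphi(0)$ and $\vartheta(T)-\vartheta(0)\in2\pi\mathbb Z$. Even and odd motions are $\cR$-orthogonal, so the power expended is
\[
m_1^\eps(\varphi)\,\dot\varphi^2+m_2^\eps(\varphi)\,\dot\vartheta^2,\qquad
m_1^\eps\coloneqq\cR(\xi_1^\eps+H,\xi_1^\eps+H),\quad m_2^\eps\coloneqq\cR(\xi_2^\eps+S,\xi_2^\eps+S).
\]
By Theorem~\ref{th:limit}(i) and \eqref{eq:trivial},
\begin{equation}\label{eq:m}
0<m_1^\eps\leq C/L,\qquad m_2^\eps\geq c\,\eps^2\qquad\text{on }I.
\end{equation}
By \eqref{eq:balance}, $m_2^\eps=\cR(S,S)+\cR(S,\xi_2^\eps)$, and the last term is $O(\eps^4L)$ away from $\pi$. Hence
\begin{equation}\label{eq:m2}
m_2^\eps=4\pi\ell_1\eps^2(1+o(1))\qquad\text{uniformly on compact subsets of }I\setminus\{\pi\}.
\end{equation}

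Given $\Lambda,T>0$, we consider
\begin{equation}\label{eq:OCP}
\cE_\eps(\Lambda,T)\coloneqq\inf\int_0^T\big(m_1^\eps\dot\varphi^2+m_2^\eps\dot\vartheta^2\big)\,\de t,
\end{equation}
where the infimum is over all strokes whose net effect is a translation of the swimmer by the distance $\Lambda$, in any direction. The \emph{optimal efficiency} is the energy needed to tow the straight swimmer lengthwise at speed $\Lambda/T$ for the time $T$, divided by $\cE_\eps(\Lambda,T)$. We express both through
\begin{equation}\label{eq:vstar}
v_*\coloneqq\inf_{P\in\Pi}\ \sup_{\varphi\in I\setminus\{\pi\}}|\beta(\varphi)(P)|.
\end{equation}

\begin{theorem}[Optimal swimming of the $2$-link]\label{th:opt}
For all $\ell_1,\ell_2>0$, $\lambda\geq1$ and every admissible range $I$, we have $0<v_*<\infty$. For fixed $\Lambda,T>0$,
\[
\lim_{\eps\to0}\eps^2L^2\,\cE_\eps(\Lambda,T)=\frac{4\pi\ell_1}{v_*^2}\,\frac{\Lambda^2}T.
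\]
Consequently, the optimal efficiency is $\big(\frac{\ell}{2\ell_1}v_*^2+o(1)\big)\eps^2L$.
\end{theorem}

If $\pi\in I$, the swimmer could try to exploit nearly straight shapes, at which Proposition~\ref{prop:beta} does not apply and axial rotation becomes cheap. The next lemma shows that these shapes produce little translation.

\begin{lemma}\label{lem:straight}
Let $P$ be a fixed point of the $X_1$-axis. For small $\eps$ and small $\psi\coloneqq\varphi-\pi$,
\[
|\beta_\eps(\varphi)(P)|\leq C\kappa,\qquad\text{where }\kappa\coloneqq|\psi|+L^{-1/2}.
\]
\end{lemma}

\begin{proof}
We work in the scallop frame, with the swimmer placed at $\gamma_\eps(\varphi)$. By Lemma~\ref{lem:smooth} and Theorem~\ref{th:limit}(i), the derivatives of $\gamma_\eps$ are bounded uniformly in $\eps$. Let $\Xi\in\fp$ be the rotation about the $X_1$-axis, that is, the function $X_2$. Let $\fp_0$ be the span of the functions $1$ and $X_1$, and put $\varrho\coloneqq\eps^2+\psi^2/L$.

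\smallskip
\noindent\textit{Step 1.} We claim that
\begin{equation}\label{eq:s1}
|\cR(S_i,U)|\leq C\eps^2\kappa|U|,\qquad|\cR(\Xi,U)|\leq C\varrho\kappa|U|\qquad\text{for }U\in\fp_0.
\end{equation}
The first bound follows from Theorem~\ref{th:limit}(iii), since $\bt_i\cdot\Omega=O(|\psi||U|)$ and $\bb_1=O(\psi)$.

For the second, subtract from $\Xi$ its spin on each link, which is a bounded combination of $S_1$ and $S_2$. What remains is the spin-free motion with velocity $X_2\bn$ on the two axes. It has the form $\psi\Upsilon(\psi)$, where $\Upsilon$ and its derivatives are bounded uniformly in $\eps$.

At $\psi=0$, the motion $\xi_1^\eps+H$ has no spin and, by symmetry, no axial velocity. So $\Upsilon(0)$ is its image under a quarter turn about the $X_1$-axis. This turn preserves the straight swimmer, and \eqref{eq:balance} gives $\cR(\Upsilon(0),U)=0$. The reflection $X_2\mapsto-X_2$ fixes $U$ and reverses both $\psi$ and $\Xi$, so $\cR(\Upsilon(\psi),U)$ is an even function of $\psi$. By Lemma~\ref{lem:smooth} it is $O(|U|\psi^2/L)$. Therefore $|\cR(\Xi,U)|\leq C(\eps^2\kappa+|\psi|^3/L)|U|$, which proves \eqref{eq:s1}.

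\smallskip
\noindent\textit{Step 2.} As functions of arc length on the two axes, $1$, $X_1$ and $X_2/\psi$ are uniformly linearly independent. Indeed, up to $O(\psi)$, the first two span the affine functions, and the third is a bounded piecewise affine function whose slope has a unit jump at the joint. The lower bounds in Theorem~\ref{th:limit}(i) and \eqref{eq:trivial} then give
\begin{equation}\label{eq:s2}
\cR(U+b\,\Xi,U+b\,\Xi)\geq c\,\big(|U|^2/L+\varrho b^2\big)\qquad\text{for }U\in\fp_0,\ b\in\R.
\end{equation}

Write $\eps^2L\beta_\eps=U+b\,\Xi$ and test the balance \eqref{eq:balance} with this field. Since $\varrho\leq C/L$, we get
\[
c\,\varrho\,(|U|+|b|)^2\leq|\cR(S,U+b\,\Xi)|\leq C\eps^2(|U|+|b|),
\]
so that $|b|\leq C\eps^2/\varrho$. Testing with $U$ alone, and using \eqref{eq:s1} and \eqref{eq:s2}, we obtain
\[
c\,|U|^2/L\leq|\cR(S,U)|+|b|\,|\cR(\Xi,U)|\leq C\eps^2\kappa|U|.
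\]
Thus $|U|\leq C\eps^2L\kappa$. As $\Xi$ vanishes at $P$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
\noindent\textit{Step 1.} By Lemma~\ref{lem:nonplanar}, the functions $\beta(\varphi)$ span $\fp$. The supremum in \eqref{eq:vstar} is therefore a positive, coercive and lower semicontinuous function of $P$. If $\pi\notin I$, it is finite everywhere. If $\pi\in I$, it is finite on the $X_1$-axis, by letting $\eps\to0$ in Lemma~\ref{lem:straight}, and infinite elsewhere because of the pole of $q_2$. In both cases $0<v_*<\infty$ and there is a minimiser $P$, which lies on the $X_1$-axis if $\pi\in I$.

\smallskip
\noindent\textit{Step 2.} We prove the lower bound. We have
\[
\sup_{\varphi\in I}\frac{\eps^2|\beta_\eps(\varphi)(P)|^2}{m_2^\eps(\varphi)}\leq\frac{v_*^2+o(1)}{4\pi\ell_1}.
\]
On a sufficiently small fixed neighbourhood of $\pi$ this follows from Lemma~\ref{lem:straight} and \eqref{eq:m}. Elsewhere it follows from Proposition~\ref{prop:beta} and \eqref{eq:m2}.

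By \eqref{eq:gauge}, the point $\tilde g(t)P$ has speed $\eps^2L\,|\beta_\eps(\varphi)(P)|\,|\dot\vartheta|$. Along any stroke competing in \eqref{eq:OCP} it is displaced by $\Lambda$, because $\varphi(T)=\varphi(0)$. The Cauchy--Schwarz inequality gives
\[
\frac{\Lambda^2}T\leq\eps^2L^2\,\frac{v_*^2+o(1)}{4\pi\ell_1}\int_0^Tm_2^\eps\,\dot\vartheta^2\,\de t,
\]
with $o(1)$ independent of the stroke.

\smallskip
\noindent\textit{Step 3.} We construct nearly optimal strokes. Let $0<v<v_*$. The closed convex sets $\{X\in\Pi:|\beta(\varphi)(X)|\leq v\}$ have no common point, and two of them have compact intersection. By Helly's theorem, three of them, with angles $\alpha_1,\alpha_2,\alpha_3\in I\setminus\{\pi\}$, already have no common point.

The image of the affine map $X\mapsto(\beta(\alpha_j)(X))_{j=1}^3$ thus misses the cube $[-v,v]^3$. Separating the two, we find $\mu_j$ with $\sum_j|\mu_j|=1$ and $\sum_j\mu_j\beta(\alpha_j)>v$ on $\Pi$. An affine function that is bounded below is constant. Hence $\sum_j\mu_j\beta(\alpha_j)$ is the translation $v'\bn$, for some $v'>v$.

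Now move the hinge to $\alpha_1,\alpha_2,\alpha_3$ in turn, and at $\alpha_j$ turn the rotor by $\mu_j\Lambda/(nv'\eps^2L)$. After $n$ such cycles, $\tilde g$ has been multiplied on the right by
\[
\Big(\prod_{j=1}^3\exp\Big(\frac{\mu_j\Lambda}{nv'}\,\beta_\eps(\alpha_j)\Big)\Big)^n.
\]
By the Lie product formula, this tends to the translation by $\Lambda\bn$ as $\eps\to0$ and then $n\to\infty$.

Let $\delta>0$, and let $\cO$ be as in Remark~\ref{rem:uniform}. The rotor needs a further angle of at most $2\pi$ to close the stroke, which is $o(1)$ in the variable $\eps^2L\vartheta$. So, for a large fixed $n$ and all small $\eps$, the element of $SE(3)\times\R$ needed to complete the translation and close the stroke belongs to $\cO$. We perform this correction and return the hinge to its initial angle.

The number of hinge movements is independent of $\eps$. By \eqref{eq:m} and \eqref{eq:m2}, the integral of the square root of the power along this stroke is at most
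\[
\sqrt{4\pi\ell_1}\,(1+o(1))\,\frac{\Lambda/v+\delta}{\eps L}+O(L^{-1/2}).
\]
If the stroke is run at constant power, its energy is the square of this integral divided by $T$. Letting $\eps\to0$, and then $\delta\to0$ and $v\to v_*$, gives the upper bound.

Finally, by Theorem~\ref{th:limit}(i) the towing energy is $(2\pi\ell+o(1))\Lambda^2/(LT)$, which gives the efficiency.
\end{proof}

\begin{remark}
Let $\ell_1=\ell_2=1$ and $I=[\pi-\alpha,\pi+\alpha]$. Then $v_*=\min_{X_1}\sup_I|q_0+X_1q_1|$. The variable $w=\frac23q_1=u+O(u^3)$ ranges in $[-w_0,w_0]$, with $w_0=\alpha/2+O(\alpha^3)$. On this interval, the best uniform approximation of $w^3$ by a multiple of $w$ has error $w_0^3/4$. By \eqref{eq:cubic},
\[
v_*=\tfrac7{640}\,\alpha^3+O(\alpha^5)\qquad\text{as }\alpha\to0.
\]
If the joint force is deleted from \eqref{eq:system}, then $q_1$ is unchanged and \eqref{eq:cubic} becomes $q_0+\frac13q_1=\frac{12}{20}u^3+O(u^5)$. The efficiency computed without this force is thus too large by a factor which tends to $(12/7)^2\approx2.9$ as $\alpha\to0$.
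\end{remark}

\section{Conclusions and outlook}\label{sec:concl}

The minimal swimmer proposed in \cite{MMSZ} is controllable in a Stokes fluid when its links are thin (Theorem~\ref{th:contr}), and so are the longer chains of Theorem~\ref{th:contrN}. Its propulsion, however, has two sources of equal order: the torsional drag of the rotor and the force generated around the joint (Theorem~\ref{th:limit}). Both enter the constant in the optimal efficiency (Theorem~\ref{th:opt}).

These results are asymptotic. The relative error in Theorem~\ref{th:limit}(iii) is only shown to be $O(L^{-1/2})$, and the threshold $\eps_0$ is not explicit, because Lemma~\ref{lem:decay} is proved by compactness. A comparison with experiments would call for the next term of the expansion. We have not treated material joints, walls, or the optimal control problem for $N\geq3$.

The reduction \eqref{eq:gauge} does not use thinness. It applies to any two bodies of revolution connected in the same way, and such a swimmer is controllable as soon as the corresponding curve in $\fp$ is not contained in a plane. It would be interesting to know for which pairs of thick bodies this condition fails.

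\end{document}
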